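# NO PRESCRIBED CONVEX ITERATION STRONGLY APPROXIMATES FIXED POINTS OF ALL ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN ℓ²

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that no iteration which forms convex combinations with coefficients fixed in advance converges strongly to a fixed point for every asymptotically nonexpansive self-mapping of the unit ball of $\ell^2$ and every starting point. The iteration may be explicit or implicit, and may use powers of the mapping, unlimited memory, inner loops and restarts. The counterexample depends on the iteration. It has a unique fixed point, is uniformly asymptotically regular, and has Lipschitz constants $k_n$ arbitrarily close to 1. Thus no redesign within this class removes the need for information on the rate at which $k_n\to1$. The result is sharp: on bounded closed convex subsets of a uniformly smooth Banach space, prescribed iterations achieve any given positive accuracy without such information.

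2020 Mathematics Subject Classification: Primary 47H09; Secondary 47J26, 60J10.

Keywords and phrases: asymptotically nonexpansive mapping, modified Mann iteration, strong convergence, absorbing Markov chain, sunny nonexpansive retraction.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex set in a real Banach space, and $F(T)$ is the set of fixed points of $T:K\to K$. Following Goebel and Kirk [6], we call $T$ *asymptotically nonexpansive* if

$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in K,\ n\ge1)\tag{1.1}$$

for some numbers $k_n\ge1$ with $k_n\to1$. When all $k_n=1$, $T$ is *nonexpansive*. We call $T$ *uniformly asymptotically regular* if $\sup_{x\in K}\|T^{n+1}x-T^nx\|\to0$.

Genel and Lindenstrauss [5] showed that Mann iterates of a nonexpansive mapping in Hilbert space need not converge in norm. Adding an anchor $u$ repairs this, as in Halpern's iteration [7, 20] and the modified Mann iteration of Kim and Xu [12]. In these methods a single choice of coefficients serves all nonexpansive mappings with a fixed point.

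Kim and Xu [13] asked whether their iteration can be adapted to asymptotically nonexpansive mappings. Wang and Wang [19] studied the adaptation

$$x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)T^nx_n\big)\tag{1.2}$$

and stated the following result.

**Theorem 1** [19]. *Let $K$ be a bounded closed convex set in a uniformly smooth space, and let $T:K\to K$ be asymptotically nonexpansive and uniformly asymptotically regular, with $\sum(k_n-1)<\infty$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ be null sequences of bounded variation with $\sum\beta_n=\infty$. If $\|T^nx_{n-1}-T^{n-1}x_{n-1}\|=o(\beta_n)$, then* (1.2) *converges strongly to a fixed point of $T$.*

Some use of the rate of $\{k_n\}$ is typical of strong convergence theorems without compactness. The implicit method of Lim and Xu [15] and the projection method of [13] contain $k_n$ in their formulas. The averaged Halpern iteration of Shioji and Takahashi [18] requires a condition linking $k_n$ to the weights of the anchor. In Hilbert space, by contrast, $k_n\to1$ suffices on bounded sets both for the existence of fixed points [6] and for the weak convergence of Cesàro means [8].

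This leaves a basic question. Does *any* adaptation, however elaborate, do for the whole class (1.1) what Halpern's iteration does for nonexpansive mappings?

We show that the answer is negative, already on the unit ball of $\ell^2$, for every iteration built from convex combinations with coefficients fixed in advance (Theorem 3.4). Convex combinations are the natural operations here, since $T$ is defined only on a convex set.

The obstruction is that strong convergence for nonexpansive mappings forces instability. Suppose an explicit iteration of this kind converges strongly to a fixed point for all nonexpansive self-mappings of the ball. Then it produces an unbounded sequence for some asymptotically nonexpansive $T:\ell^2\to\ell^2$ all of whose Picard orbits tend to $0$ in norm (Corollary 3.5).

Theorem 3.7 marks the limits of these results. In uniformly smooth spaces a prescribed iteration can make the limiting error arbitrarily small, and the error can be removed if the iteration may inspect norms. Iterations with negative coefficients are not treated in this paper.

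The proof reads an iteration backwards as a Markov chain which is absorbed at the starting point. If absorption can be foreseen far in advance with positive probability, a firmly nonexpansive mapping defeats the iteration. Otherwise the starting point acts through many very small pushes. We then construct a nearly nonexpansive mapping which turns these pushes into a large displacement.

Several ingredients have earlier sources. Random walks were used for Mann iterations in [1, 3]. Our firmly nonexpansive example descends from [5] and Hundal [9], and a Gaussian curve was used by Bauschke and Tung [2] to defeat Cesàro means. The curve in Lemma 2.1 is an infinite-dimensional relative of the slow logarithmic spiral of John [10].

## 2. Preliminaries

We write $H=\ell^2$, $B_H$ for its closed unit ball, and $\operatorname{Lip}$ for the Lipschitz constant.

**Prescribed schemes.** A *procedure* is a finite system

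$$x_i=c_iu+\sum_{j\in I}c_{ij}Tx_j\qquad(i\in I)\tag{2.1}$$

with a distinguished index $o\in I$. We require that $c_i,c_{ij}\ge0$, that $c_i+\sum_jc_{ij}=1$, and that $(c_{ij})$ have spectral radius less than 1. The last condition says that every unknown depends, perhaps indirectly, on $u$. The procedure is *explicit* if $(c_{ij})$ is strictly triangular.

A *prescribed scheme* is a sequence $\mathcal S=\{\mathcal P_n\}$ of procedures. An *output sequence* for $(T,u)$ is a sequence $\{y_n\}$ such that $y_n=x_o$ for some solution of $\mathcal P_n$ in $K$. There is exactly one output sequence if all $\mathcal P_n$ are explicit. The same holds, by the contraction principle, if $T$ is nonexpansive.

The Mann, Ishikawa and Halpern iterations, iteration (1.2), their multistep and Cesàro variants, and the implicit method $y_n=t_nu+(1-t_n)T^ny_n$ with $t_n>0$ are all prescribed schemes once their parameters are fixed. If an iteration has both an initial point and an anchor, we take both equal to $u$.

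**The chain of a procedure.** Let $\{\xi_m\}_{m\ge0}$ be the Markov chain on $I\cup\{\partial\}$ which moves from $i$ to $j$ with probability $c_{ij}$, and to the absorbing state $\partial$ with probability $c_i$. We write $\mathbb P_i,\mathbb E_i$ when $\xi_0=i$. The absorption time $D$ has finite mean. For $\rho,\delta\in(0,1)$ put

$$h_\rho(i)=\mathbb E_i\rho^{D-1},\qquad R_{\rho,\delta}(i)=(1-\rho)\,\mathbb E_i\sum_{0<m<D}h_\rho(\xi_m)\mathbf 1_{\{h_\rho(\xi_m)>\delta\}}.$$

For $Tx=\rho x$, the solution of (2.1) is $x_i=h_\rho(i)u$. The Markov property gives

$$(1-\rho)\,\mathbb E_i\sum_{0\le m<D}h_\rho(\xi_m)=1-\mathbb E_i\rho^D\le1.\tag{2.2}$$

We call $\mathcal S$ *abrupt* if for all $\delta,\gamma\in(0,1)$ there is $\rho\in(1-\gamma,1)$ such that

$$h_\rho(o)+R_{\rho,\delta}(o)<\gamma\quad\text{in }\mathcal P_n\text{ for infinitely many }n.\tag{2.3}$$

The next lemma provides a curve on which a linear average, followed by a retraction, acts as a power mean of exponent less than 1.

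**Lemma 2.1.** *Let $L\ge2$, $0<\alpha\le\frac12$, $p=1-\alpha$ and $q=p+\alpha/L$. There are a $1$-Lipschitz curve $\Gamma:[0,1]\to L^2(0,\infty)$ with $\Gamma(1)=0$, and a $(4L^2)^\alpha$-Lipschitz function $G$ on its closed convex hull, such that*

$$(\mathbb Et^p)^{1/p}\le G(\mathbb E\Gamma(t))\le(\mathbb Et^q)^{1/q}\tag{2.4}$$

*for every random variable $t$ with values in $[0,1]$. In particular, $G(\Gamma(t))=t$.*

**Proof.** Put $\Lambda=4L^2$ and $b(s)=s^{-\alpha}\mathbf 1_{(0,s^{2\alpha})}$. Then $\langle b(s),b(s')\rangle=\min\{s/s',s'/s\}^\alpha$. Define

$$\Gamma(t)=-\int_t^1b(s)\,ds,\qquad G(z)=\sup_{0<s\le1}\big\{s+\Lambda^\alpha\langle b(s/\Lambda),z-\Gamma(s)\rangle\big\}.$$

The Lipschitz bounds follow from $\|b(s)\|=1$. Direct computation gives $G(\mathbb E\Gamma(t))=\sup_s\mathbb E\,s\phi(t/s)$, where

$$\phi(x)=1+\int_1^x\psi,\qquad\psi(x)=\min\{x^{-\alpha},\Lambda^{2\alpha}x^\alpha\}.$$

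For $0<\kappa<1$ let $\phi_\kappa(x)=1+(x^\kappa-1)/\kappa$. The weighted arithmetic-geometric mean inequality gives $\sup_s\mathbb E\,s\phi_\kappa(t/s)=(\mathbb Et^\kappa)^{1/\kappa}$. So it suffices to show that $\phi_p\le\phi\le\phi_q$.

The first inequality holds because $\psi\le\phi_p'$, with equality on $[1/\Lambda,\infty)$. For the second, $\phi_q-\phi$ vanishes at 1 and increases on $[1,\infty)$. On $[0,1]$ it first increases and then decreases. Its value at 0 is

$$\int_0^1\psi-\frac1q=\frac1p-\frac1q-\frac{2\alpha\Lambda^{-p}}{p(1+\alpha)}\ge\frac{\alpha}{Lp}-\frac{2\alpha\Lambda^{-1/2}}p=0.\qquad\square$$

The remaining two results are known and are needed only for Theorem 3.7. In both, $K$ is a bounded closed convex subset of a uniformly smooth space $E$. Recall that the duality mapping $J$ of $E$ is uniformly continuous on bounded sets. A retraction $P$ is *sunny* if $P(Px+t(x-Px))=Px$ whenever $t\ge0$ and the argument lies in $K$.

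**Lemma 2.2** [15, 11]. *Let $T:K\to K$ be asymptotically nonexpansive. Let $M\subset K$ be nonempty, closed and convex, and suppose that $M$ contains all weak cluster points of $\{T^nx\}$ for each $x\in M$. Then $M\cap F(T)\ne\emptyset$.*

**Proof.** We recall the argument of [11]. By Zorn's lemma we may take $M$ minimal. Theorem 1 of [15] gives the conclusion for mappings whose iterates have a common Lipschitz constant below a number greater than 1 that depends only on $E$. It applies to a high power of $T$, so $M$ contains a periodic orbit $O$. The set

$$\{x\in M:\max_{y\in O}\|x-y\|\le(1-1/|O|)\operatorname{diam}O\}$$

contains the barycentre of $O$ and inherits the hypotheses on $M$. It therefore equals $M$, which forces $\operatorname{diam}O=0$. $\square$

**Theorem R** [16]. *Let $S:K\to K$ be nonexpansive, $u\in K$, and $z_s=su+(1-s)Sz_s$ for $0<s<1$. As $s\to0$, $z_s$ converges strongly to $Pu$, where $P$ is the unique sunny nonexpansive retraction of $K$ onto $F(S)$.*

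## 3. Main Results

**Lemma 3.1.** *If $\mathcal S$ is not abrupt, then there are a firmly nonexpansive $T:B_H\to B_H$ with $F(T)=\{0\}$, and a point $u\in B_H$, whose output sequence does not tend to $0$.*

**Proof.** If $h_\rho(o)$ does not tend to 0 as $n\to\infty$ for some $\rho$, take $Tx=\rho x$ and $\|u\|=1$. Assume from now on that $h_\rho(o)\to0$ for every $\rho$. Fix $\delta,\gamma$ such that (2.3) fails for all $\rho\in(1-\gamma,1)$.

*Step 1: a limit law.* Define

$$g(i)=\min\{r\ge1:\mathbb P_i(D\le r)\ge\delta/2\},\qquad g(\partial)=\infty.$$

For a path of the chain, set $X_r=g(\xi_{D-r})$ if $1\le r\le D$, and $X_r=\infty$ if $r>D$.

Let $\mathbb P^n$ be the law of the chain of $\mathcal P_n$ started at $o$. Along a subsequence, to which we restrict $n$, the laws of $\{X_r\}$ converge weakly to a law $Q$ on the compact space $\{1,2,\dots,\infty\}^{\mathbb N}$. Events determined by finitely many conditions $X_r\le B$, with $B$ finite, are open and closed. Their probabilities therefore converge.

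By the Markov property,

$$\tfrac\delta2\,\mathbb P^n(g(\xi_m)\le B)\le\mathbb P^n(m<D\le m+B).$$

Summing over $m$ and passing to the limit gives $\sum_rQ(X_r\le B)\le2B/\delta$. Hence

$$X_r\to\infty\quad Q\text{-almost surely}.\tag{3.1}$$

Let $\Omega$ be the event that $X_r<\infty$ for infinitely many $r$. We claim that $Q(\Omega)>0$.

Given $\rho$, choose $B$ with $\rho^B\le\delta/2$. Since $h_\rho(i)\le\mathbb P_i(D\le B)+\rho^B$, the inequality $h_\rho(i)>\delta$ implies $g(i)\le B$. By the Markov property,

$$R_{\rho,\delta}(o)\le(1-\rho)\sum_{r\ge1}\rho^{r-1}\,\mathbb P^n(X_r\le B),$$

and so

$$\limsup_nR_{\rho,\delta}(o)\le(1-\rho)\sum_{r\ge1}\rho^{r-1}Q(X_r<\infty).$$

If $Q(\Omega)=0$, then $Q(X_r<\infty)\to0$, and the right side tends to 0 as $\rho\to1$. This would give (2.3), so the claim holds.

Put $b=Q(\Omega)/4$, choose an integer $N$ with $(1-\delta/2)^N\le b$, and set

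$$\theta=\frac b{20N},\qquad\theta_l=\frac\theta{l+1}\quad(l\ge0).$$

*Step 2: time scales.* Start with $v_0=\frac12$. For $l=0,1,\dots$ make the following choices in order.

(a) Choose an integer $A_l$ with $(1-v_l)^{A_l}\le\theta_l$, and with $A_l\ge L_{l-1}$ if $l\ge1$.

(b) Choose integers $B_l\ge2A_l$ and then $L_l\ge2B_l$ so that the events

$$\Omega_l=\{X_r\le B_l\text{ for some }r\in[2A_l,B_l]\},\qquad\Omega_l'=\{X_r>B_l\text{ for all }r>L_l\}$$

satisfy $Q(\Omega\setminus(\Omega_l\cap\Omega_l'))\le2^{-l-1}b$. This is possible by the definition of $\Omega$ and (3.1).

(c) Put

$$\mathcal G_l=\bigcap_{j<l}\big(\Omega_j\cap\{X_r>B_j\text{ for }L_j<r\le L_{j+1}\}\big).$$

The event $\mathcal G_l\cap\Omega_l$ is open and closed and has $Q$-measure at least $3b$. Choose $n_l$, larger than the preceding one, and then $M_l\ge L_l$, so that

$$\mathbb P^{n_l}(\mathcal G_l\cap\Omega_l\cap\{D\le M_l\})>2b.\tag{3.2}$$

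(d) Put $v_{l+1}=\min\{v_l/2,\ \theta_l^2/(2M_l)\}$.

These choices give $\sum v_l\le1$ and $\sum_{j>l}v_j\le\theta_l^2/M_l$.

*Step 3: the mapping.* Let $s_l=\sum_{j<l}\theta_j$, so that $s_l\to\infty$. Since the Gaussian kernel is positive definite, there are unit vectors $e_l\in H$ with $\langle e_j,e_l\rangle=\exp(-(s_j-s_l)^2)$. Let $C_l$ be the closed convex cone generated by $\{e_j:j\ge l\}$, and let $\Pi_l$ be the metric projection onto it. Define

$$Tx=x+\sum_{l\ge0}v_l(\Pi_lx-x),\qquad u=e_0.$$

As a convex combination of the identity and projections, $T$ is firmly nonexpansive. It preserves $B_H$ and $C_0$.

Since $\langle x-Tx,x\rangle=\sum v_l\operatorname{dist}(x,C_l)^2$, we have $F(T)=\bigcap C_l$. For $j\le l$ and $x\in C_l$,

$$0\le\langle x,e_j\rangle\le\exp(-(s_l-s_j)^2)\langle x,e_l\rangle,$$

as one checks on the generators. Letting $l\to\infty$ shows that $F(T)=\{0\}$.

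The solution $(x_i)$ of any procedure lies in $C_0\cap B_H$. Put $f_l(i)=\langle x_i,e_l\rangle$ and $f_l(\partial)=\langle u,e_l\rangle$. All these numbers belong to $[0,1]$.

For $j\le l$ we have $e_l\in C_j$, and hence $\langle\Pi_jx-x,e_l\rangle\ge0$. So (2.1) gives $f_l(i)\ge\mathbb E_if_l(\xi_1)-\theta_l^2/M_l$. By optional stopping and $f_l\ge0$, every stopping time $\sigma$ satisfies

$$f_l(i)\ge\mathbb E_i[f_l(\xi_\sigma);\ \sigma\le M_l]-\theta_l^2.\tag{3.3}$$

Next, $\Pi_j$ does not increase the distance to $C_l$ if $j<l$, and maps into $C_l$ if $j\ge l$. Thus $\operatorname{dist}(Tx,C_l)\le(1-v_l)\operatorname{dist}(x,C_l)$. Iterating this in (2.1), we obtain

$$\operatorname{dist}(x_i,C_l)\le\mathbb E_i(1-v_l)^{D-1}\le\mathbb P_i(D\le A_l)+\theta_l.$$

The vector $e_{l+1}-\exp(-\theta_l^2)e_l$ has norm at most $2\theta_l$, and its inner product with each element of $C_l$ is nonnegative. Therefore

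$$f_{l+1}(i)\ge f_l(i)-3\theta_l^2-2\theta\,\mathbb P_i(D\le A_l)\qquad(i\in I).\tag{3.4}$$

*Step 4: induction over the scales.* Let $\mathcal E_l=\mathcal G_l\cap\{2A_l\le D\le L_l\}$. We use the following observation twice.

$(*)$ If a path lies in $\mathcal G_l$, and $m\ge0$ satisfies $2A_l\le D-m\le L_l$, then the path shifted by $m$ lies in $\mathcal E_l$.

Indeed, the shift preserves $X_r$ for $r\le D-m$ and replaces the other values by $\infty$, while $B_j\le2A_l$ for $j<l$.

With $\epsilon_l=\theta_l^2+4\sum_{j<l}\theta_j^2$, we claim that

$$f_l(i)\ge\mathbb P_i(\mathcal E_l)-\epsilon_l-2\theta\,\mathbb P_i(D>A_l)\qquad(i\in I).\tag{3.5}$$

For $l=0$, apply (3.3) with $\sigma=L_0$ and use $f_0(\partial)=1$. Suppose that (3.5) holds for $l$. Together with (3.4), it gives

$$f_{l+1}(i)\ge\mathbb P_i(\mathcal E_l)-\epsilon_l-3\theta_l^2-2\theta\qquad(i\in I).\tag{3.6}$$

Let $\sigma$ be the first $m\ge A_{l+1}$ with $g(\xi_m)\le B_l$. Note that $\sigma<\infty$ implies $D>A_{l+1}$.

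Consider a path in $\mathcal E_{l+1}$. It belongs to $\Omega_l$, and $D-B_l\ge A_{l+1}$. Hence $\sigma\le D-2A_l\le M_{l+1}$. Moreover, $X_{D-\sigma}\le B_l$ and $D-\sigma\le L_{l+1}$, so the definition of $\mathcal G_{l+1}$ forces $D-\sigma\le L_l$. By $(*)$, the path shifted by $\sigma$ lies in $\mathcal E_l$.

Now insert (3.6) into (3.3) at level $l+1$ and use the strong Markov property. This gives (3.5) for $l+1$.

*Step 5: the outputs.* In $\mathcal P_{n_l}$, let $\tau_1$ be the first $m\ge0$ with $g(\xi_m)\le B_l$. Let $\tau_{\nu+1}$ be the first such $m\ge\tau_\nu+B_l$. After each finite $\tau_\nu$, absorption occurs within $B_l$ steps with conditional probability at least $\delta/2$. Thus $\mathbb P^{n_l}(\tau_{N+1}<\infty)\le b$.

On the event in (3.2) there is $m_0$ with $g(\xi_{m_0})\le B_l$ and $2A_l\le D-m_0\le B_l$. Some $\tau_\nu$ lies in $(m_0-B_l,m_0]$. By $(*)$, the path shifted by this $\tau_\nu$ lies in $\mathcal E_l$.

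Consequently there is a fixed $\nu\le N$ such that, with probability at least $b/N$, we have $\tau_\nu\le M_l$ and the path shifted by $\tau_\nu$ lies in $\mathcal E_l$. By (3.3) and (3.5),

$$\|y_{n_l}\|\ge f_l(o)\ge\frac bN-\epsilon_l-\theta_l^2-2\theta\ge\frac bN-10\theta=\frac b{2N}$$

for every $l$. $\square$

We turn to abrupt schemes. The next lemma amplifies a small starting point by means of $L$ coordinates which are moved one after another. Lemma 2.1 makes it cheap to hold a coordinate in place once it has been moved.

**Lemma 3.2.** *Let $\mathcal S$ be abrupt, let $\eta,\rho_0\in(0,1)$, and let $n_0\ge1$. There are a compact convex set $K\ni0$ in a separable Hilbert space, a point $u\in K$ with $\|u\|=\eta$, a mapping $T:K\to K$ with $T0=0$, and an index $n>n_0$ such that:*

(1) $\operatorname{Lip}(T^m)\le1+5\eta$ *for all $m\ge1$, and* $\operatorname{Lip}(T^m)\to0$;

(2) $\|T^{m+1}x-T^mx\|\le3\eta$ *for all $x\in K$ and $m\ge1$;*

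(3) *every solution of $\mathcal P_n$ satisfies $\|x_o\|\ge\frac14$;*

(4) *there are $\rho\in(\rho_0,1)$, $r\in(0,1)$, an affine function $a:K\to[0,1]$ and a convex function $V:K\to[0,\infty)$ with $a(u)=1$, $V(u)=0$ and*

$$a(Tx)=\rho a(x),\qquad V(Tx)\le r\big(V(x)+(1-\rho)a(x)\big),\qquad\|x\|\le\eta+4V(x).$$

**Proof.** *Parameters.* Choose an integer $L\ge9\eta^{-4}$, and then $\alpha\in(0,\frac12]$ with $(4L^2)^\alpha\le1+\eta$. Take $p,q,\Gamma,G$ from Lemma 2.1. Define $\lambda$ by $(2\lambda)^\alpha=1/L$, and put $t_*=\lambda/16$. Then

$$(2\lambda)^{2(1-q)}\le1/L,\qquad t_*^{\,p-q}=(32^\alpha L)^{1/L}\le2,\qquad t_*^q\le\lambda^q/4.\tag{3.7}$$

Choose $\delta\in(0,\lambda/4]$ with $\exp(4\sqrt{L\delta}/\lambda)\le1+\eta$, and put $\gamma=\frac18(\lambda/3)^L$. By abruptness there are $\rho\in(\rho_0,1)$ and $n>n_0$ such that, in $\mathcal P_n$,

$$h_\rho(o)+R_{\rho,\delta}(o)<\gamma.\tag{3.8}$$

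Finally, choose $r\in(1-\eta,1)$ so that $\zeta=(1-r)^q$ satisfies $\zeta\,\mathbb E_oD\le\gamma$.

*The mapping.* For $s\in[t_*,1]$ and $d\ge0$ let

$$f(s,d)=\max\{s^q-d,\ t_*^q\}^{1/q}\in[t_*,s].$$

Differentiation shows that $f$ is $1$-Lipschitz in $s$ and $2s^{1-q}$-Lipschitz in $d$. By (3.7) and the mean value theorem,

$$s^p-f(s,d)^p\le2d.\tag{3.9}$$

Let $\chi(s)=\min\{1,(2-s/\lambda)_+\}$. For $t\in[t_*,1]^L$ put $\chi_1(t)=1$, and $\chi_l(t)=\chi(\max_{j<l}t_j)$ for $l\ge2$. Among the indices with $\chi_l(t)>0$, all but the last have $t_l<2\lambda$. Hence (3.7) gives

$$\sum_{l=1}^L\chi_l(t)^2\,t_l^{2(1-q)}\le2.\tag{3.10}$$

For $a\in[0,1]$ define $\Phi(a,t)\in[t_*,1]^L$ by

$$\Phi_l(a,t)=1-r+r\,f\big(t_l,\ (1-\rho)\min\{a,\delta\}\,\chi_l(t)\big).$$

Let $Z$ be the closed convex hull of $\Gamma([t_*,1])$. It is compact and consists of the points $\mathbb E\Gamma(s)$, where $s$ is a random variable in $[t_*,1]$. By (2.4), $G(Z)\subset[t_*,1]$. Put

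$$K=[0,1]\times Z^L,\qquad\|(a,z)\|^2=\eta^2a^2+\frac1L\sum_l\|z_l\|^2,\qquad u=(1,0).$$

Applying $G$ and $\Gamma$ coordinatewise, define

$$T(a,z)=\big(\rho a,\ \Gamma(\Phi(a,Gz))\big).$$

Then $T0=0$. Since $G\circ\Gamma$ is the identity, $T^m$ is obtained by applying $G$ once, iterating $(a,t)\mapsto(\rho a,\Phi(a,t))$ $m$ times, and applying $\Gamma$ once.

*Proof of (1) and (2).* Write $|\cdot|$ for the Euclidean norm. Changing first $t$ and then $a$, and using (3.10), we find

$$|\Phi(a,t)-\Phi(\tilde a,\tilde t)|\le r\big[(1+c(a))|t-\tilde t|+3(1-\rho)|a-\tilde a|\big],$$

where $c(a)=2\sqrt L(1-\rho)\min\{a,\delta\}/\lambda$. Since $\min\{\rho^ma,\delta\}\le\sqrt{\delta\rho^m}$,

$$\prod_{m\ge0}(1+c(\rho^ma))\le\exp(4\sqrt{L\delta}/\lambda)\le1+\eta.$$

Define

$$w(0)=0,\qquad w(m+1)=r\big(w(m)+(1-\rho)\rho^m\big).\tag{3.11}$$

Then $0\le w(m)\le1-\rho^m$ and $w(m)\to0$. After $m$ steps, the two $t$-vectors differ by at most

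$$(1+\eta)\big(r^m|t-\tilde t|+3w(m)|a-\tilde a|\big).$$

As $3/\sqrt L\le\eta^2$, $\operatorname{Lip}G\le1+\eta$ and $\operatorname{Lip}\Gamma\le1$, we conclude that

$$\operatorname{Lip}(T^m)\le\max\{\rho^m,(1+\eta)^2r^m\}+\eta(1+\eta)w(m).$$

This proves (1).

By (3.10), $|\Phi(a,t)-t|\le(1-r)\sqrt L+3$. So $T$ moves each point of the form $(a,\Gamma(t))$ by at most $\eta+(1-r)+\eta^2\le3\eta$. This proves (2).

*Proof of (3).* Let $(x_i)$ solve $\mathcal P_n$. The first coordinates solve a linear system, so $x_i=(h(i),z(i))$ with $h=h_\rho$. Put $t(i)=Gz(i)$ and $t'(i)=\Phi(h(i),t(i))$. By (2.1) and (2.4),

$$t_l(i)^q\le c_i+\sum_jc_{ij}t_l'(j)^q,\qquad h(i)=c_i+\sum_jc_{ij}\,\rho h(j).\tag{3.12}$$

For $1\le l\le L$ define

$$N_l=\{j\in I:h(j)>\delta\ \text{ or }\ \chi_l(t(j))<1\},\qquad Y_l(j)=\big(t_l(j)^q-h(j)-t_*^q\big)_+.$$

The sets $N_l$ increase with $l$. Outside $N_l$, the second argument of $f$ in $t_l'(j)$ is exactly $(1-\rho)h(j)$. Since $(1-r+rf)^q\le f^q+\zeta$, it follows that

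$$t_l'(j)^q-\rho h(j)-t_*^q\le Y_l(j)+(1-\rho)h(j)\mathbf 1_{N_l}(j)+\zeta.$$

Insert this in (3.12) and iterate. We obtain

$$Y_l(i)\le U_l(i):=\mathbb E_i\sum_{0<m<D}\big[(1-\rho)h(\xi_m)\mathbf 1_{N_l}(\xi_m)+\zeta\big].\tag{3.13}$$

The functions $U_l$ increase with $l$. Also $U_1(o)\le2\gamma$, by (3.8) and the choice of $r$.

If $j\in N_{l+1}\setminus N_1$, then $h(j)\le\delta$ and $t_{l'}(j)>\lambda$ for some $l'\le l$. By (3.7) and (3.13),

$$U_l(j)\ge Y_{l'}(j)\ge\tfrac34\lambda^q-\delta\ge\lambda/2.$$

With $U_l(\partial)=0$, the process $U_l(\xi_m)$ is a nonnegative supermartingale. So the chain started at $o$ visits $N_{l+1}\setminus N_1$ with probability at most $2U_l(o)/\lambda$. Applying (2.2) at the first visit gives

$$U_{l+1}(o)\le U_1(o)+\frac2\lambda U_l(o)\le\frac3\lambda U_l(o).$$

Hence $U_L(o)\le2\gamma(3/\lambda)^{L-1}\le\frac18$. For every $l$ we now have

$$t_l(o)\le t_l(o)^q\le h(o)+t_*^q+U_L(o)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.$$

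Since $G(0)=1$ and $\operatorname{Lip}G\le2$, each $\|z_l(o)\|$ is at least $\frac14$. This proves (3).

*Proof of (4).* Let $a(x)$ be the first coordinate of $x$. On $Z$ define the convex function

$$W(z)=\inf\{\mathbb E(1-s^p):\mathbb E\Gamma(s)=z\},$$

where $s$ ranges over random variables in $[t_*,1]$. Put $V(a,z)=\frac12\max_lW(z_l)$. Then $V(u)=0$.

From $\|\Gamma(s)\|\le1-s\le2(1-s^p)$ we get $\|z_l\|\le2W(z_l)$, and so $\|x\|\le\eta+4V(x)$. By (2.4), $1-G(z_l)^p\le W(z_l)$. Concavity of $s\mapsto s^p$ and (3.9) give

$$W\big(\Gamma(\Phi_l(a,Gz))\big)\le1-\Phi_l(a,Gz)^p\le r\big(W(z_l)+2(1-\rho)a\big),$$

which is the required inequality for $V$. $\square$

**Theorem 3.3.** *Let $\mathcal S$ be abrupt and let $\varepsilon>0$.*

(i) *There are $u\in B_H$ and a uniformly asymptotically regular, asymptotically nonexpansive $T:B_H\to B_H$, with $\sup k_n\le1+\varepsilon$ and $T^nx\to0$ for all $x$, such that output sequences exist and none of them tends to $0$.*

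(ii) *If $\mathcal S$ is explicit, there are also $u\in H$ and an asymptotically nonexpansive $T:H\to H$, with $\sup k_n\le1+\varepsilon$ and $T^nx\to0$ for all $x$, whose output sequence is unbounded.*

**Proof.** We may assume $\varepsilon\le1$. Put $\eta_\nu=2^{-\nu}\varepsilon/5$ and $m_1=1$. For $\nu=1,2,\dots$, apply Lemma 3.2 with $\eta=\eta_\nu$ and mark the resulting objects with the index $\nu$. Arrange that the indices $n_\nu$ increase and that $1-\rho_\nu^{m_\nu}\le2^{-\nu}$. With $w_\nu$ as in (3.11), choose $m_{\nu+1}>m_\nu$ so that $w_\nu(m)\le2^{-\nu}$ for $m\ge m_{\nu+1}$.

Thus $w_\nu\le2^{-\nu}$ outside $[m_\nu,m_{\nu+1})$, and

$$\sum_\nu w_\nu(m)\le2\qquad(m\ge0).\tag{3.14}$$

Identify the Hilbert direct sum of the spaces with $H$. Let $\mathcal K=\{x\in H:x_\nu\in K_\nu\text{ for all }\nu\}$, $u=(u_\nu)$ and $Tx=(T_\nu x_\nu)$. Since $T_\nu0=0$, property (1) shows that $T$ maps $\mathcal K$ into itself. It also gives

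$$\operatorname{Lip}(T^m)\le\sup_\nu\operatorname{Lip}(T_\nu^m)\le1+\varepsilon,\qquad\limsup_m\operatorname{Lip}(T^m)\le1.$$

The second inequality holds because $\eta_\nu\to0$ and $\operatorname{Lip}(T_\nu^m)\to0$ for each fixed $\nu$.

By dominated convergence, $T^mx\to0$ for every $x\in\mathcal K$. By (1) and (2),

$$\sup_{x\in\mathcal K}\|T^{m+1}x-T^mx\|^2\le\sum_\nu\min\{3\eta_\nu,\ \operatorname{Lip}(T_\nu^m)\operatorname{diam}K_\nu\}^2\to0.$$

A procedure acts on each summand separately. So (3) gives $\|y_{n_\nu}\|\ge\frac14$ for every output sequence.

We next find a bounded invariant set. Let $K'$ consist of those $x\in\mathcal K$ for which some finitely supported probability vector $(\pi_m)_{m\ge0}$ satisfies

$$a_\nu(x_\nu)=\sum_m\pi_m\rho_\nu^m,\qquad V_\nu(x_\nu)\le\sum_m\pi_mw_\nu(m)\qquad\text{for all }\nu.$$

This set is convex and contains $u$. It is invariant under $T$, because by (4) and (3.11) the shifted vector $(0,\pi_0,\pi_1,\dots)$ serves for $Tx$. By (4) and (3.14), $\|x\|\le\sum\eta_\nu+8\le9$ on $K'$. Its closure $K$ is therefore bounded, convex and invariant.

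The sets $K_\nu$ are norm compact, so the weak topology of $K$ is the topology of coordinatewise norm convergence. Hence $T$ is weakly continuous on $K$. The Schauder–Tychonoff theorem shows that every procedure has a solution in $K$.

Rescale so that $K\subset B_H$, and replace $T$ by $T\Pi_K$, where $\Pi_K$ is the metric projection onto $K$. We have $(T\Pi_K)^m=T^m\Pi_K$, and all solutions of (2.1) still lie in $K$. This proves (i).

For (ii), replace $K_\nu$, $u_\nu$ and $T_\nu$ by $\nu K_\nu$, $\nu u_\nu$ and $x\mapsto\nu T_\nu(x/\nu)$. The Lipschitz constants are unchanged, and $(\nu u_\nu)\in H$. Form $\mathcal K$ and $T$ as before, and extend $T$ to $H$ by composing with $\Pi_{\mathcal K}$. Now $\|y_{n_\nu}\|\ge\nu/4$. $\square$

We can now prove the main theorem.

**Theorem 3.4.** *For every prescribed scheme and every $\varepsilon>0$, there are $u\in B_H$ and an asymptotically nonexpansive, uniformly asymptotically regular mapping $T:B_H\to B_H$ with*

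$$\sup_nk_n\le1+\varepsilon,\qquad F(T)=\{0\},$$

*such that output sequences exist and each of them satisfies $\limsup_n\|y_n\|>0$.*

**Proof.** If the scheme is abrupt, use Theorem 3.3(i). Otherwise use Lemma 3.1. A firmly nonexpansive mapping which fixes 0 satisfies $\|T^{n+1}x-T^nx\|^2\le\|x\|^2/(n+1)$, so it is uniformly asymptotically regular on $B_H$. $\square$

**Corollary 3.5.** *Suppose that an explicit prescribed scheme converges strongly to $0$ for every firmly nonexpansive $T:B_H\to B_H$ with $F(T)=\{0\}$ and every $u\in B_H$. Then it has an unbounded output sequence for some $u\in H$ and some asymptotically nonexpansive $T:H\to H$ with $T^nx\to0$ for all $x$.*

**Proof.** By Lemma 3.1 the scheme is abrupt, so Theorem 3.3(ii) applies. $\square$

**Corollary 3.6.** *In Theorem 3.4, a single pair $(T,u)$ can be chosen for any countable family of prescribed schemes, for instance for all computable ones.*

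**Proof.** Apply Theorem 3.4 to the $\nu$-th scheme with $\varepsilon/\nu$, and rescale to the ball of radius $2^{-\nu}$. The direct sum of these mappings has the required properties on the product of the balls. Extend it to $B_H$ by the metric projection. $\square$

Finally, we show that the positive number $\limsup\|y_n\|$ in Theorem 3.4 has no lower bound independent of the scheme, and that the restriction to prescribed coefficients is essential.

Anchored Cesàro means, with parameters tied to $\{k_n\}$, were studied in [18] and, without uniform convexity, in [17]. For nonexpansive retractions onto $F(T)$ see [4]. The selection rule below is borrowed from Lepski's method in statistics [14]. Put

$$S_n=\frac1n\sum_{m=1}^nT^m,\qquad\Psi_{j,n}x=\frac1ju+\Big(1-\frac1j\Big)S_nx,\qquad y_{j,n}=\Psi_{j,n}^{\,j^2}u.$$

For each fixed $j$, the points $y_{j,n}$ are the outputs of an explicit prescribed scheme.

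**Theorem 3.7.** *For every uniformly smooth Banach space $E$ there are positive numbers $\varepsilon_j\downarrow0$ with the following property. Let $K\subset E$ be closed and convex with $\operatorname{diam}K\le1$, let $T:K\to K$ be asymptotically nonexpansive, and let $u\in K$. Then there is a sunny nonexpansive retraction $P$ of $K$ onto $F(T)$, and*

$$\limsup_n\|y_{j,n}-Pu\|\le\varepsilon_j\qquad(j\ge1).\tag{3.15}$$

*If $j(n)$ is the largest $j\le n$ such that $\|y_{j,n}-y_{l,n}\|\le3\varepsilon_l$ for all $l\le j$, then $y_{j(n),n}\to Pu$.*

**Proof.** Let $\Delta(y,x)=\|y\|^2-\|x\|^2-2\langle y-x,Jx\rangle\ge0$. Given $\eta>0$, choose $s=s(\eta)\in(0,1)$ so that $\|Jy-Jy'\|\le\eta/2$ whenever $\|y\|\le1$ and $\|y-y'\|\le s$. If $\|x\|,\|y\|\le1$ and $\langle v,Jy-Jx\rangle>\eta$ for a unit vector $v$, convexity gives

$$\Delta(y,x)\ge\Delta(y-sv,x)+2s\langle v,J(y-sv)-Jx\rangle\ge s\eta.$$

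Thus $\|Jy-Jx\|\le\eta+2\Delta(y,x)/(s\eta)$ on the unit ball. Put $\omega(t)=\inf_{\eta>0}\{\eta+4t/(s(\eta)\eta)\}$. This function is nondecreasing, and $\omega(t)\to\omega(0)=0$ as $t\to0$.

Take a sequence $\{x_n\}\subset K$ and a free ultrafilter $\mathcal V$. For $q\in F(T)$, the average of $\Delta(T^mx_n-q,x_n-q)$ over $1\le m\le n$ is at most $2\langle x_n-S_nx_n,J(x_n-q)\rangle+o(1)$. Hence, if $\lim_{\mathcal V}\langle x_n-S_nx_n,J(x_n-q)\rangle\le t$ with $t\ge0$, then

$$\lim_{\mathcal V}\frac1n\sum_{m=1}^n\|J(T^mx_n-q)-J(x_n-q)\|\le\omega(t).\tag{3.16}$$

Fix a free ultrafilter $\mathcal U$, and let $Sz$ be the weak limit of $S_nz$ along $\mathcal U$. Then $S:K\to K$ is nonexpansive and $F(T)\subset F(S)$. For bounded $f:K\to\mathbb R$ write

$$\mathcal Mf=\lim_{\mathcal V}\frac1n\sum_{m=1}^nf(T^mx_n),\qquad\varphi(z)=\mathcal M\|\cdot-z\|^2.$$

The function $\varphi$ is convex and continuous, and $\varphi(T^lz)\le k_l^2\varphi(z)$. So $\varphi(y)\le\varphi(z)$ whenever $y=Sz$ or $y$ is a weak cluster point of $\{T^lz\}$. By uniform smoothness, the derivative of $\varphi$ at $z$ in the direction $v$ is $2\mathcal M\langle v,J(z-\cdot)\rangle$.

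We first show that $F(S)=F(T)$. Let $Sx=x$, and take $x_n=x$ and $\mathcal V=\mathcal U$. By Lemma 2.2, some minimizer $q$ of $\varphi$ over $K$ belongs to $F(T)$. Minimality gives $\mathcal M\langle x-q,J(\cdot-q)\rangle\le0$. By (3.16) with $t=0$, the left side equals $\|x-q\|^2$. So $x=q\in F(T)$.

Theorem R now supplies $P$ and the points $z_s\to Pu$. For arbitrary $\{x_n\}$ and $\mathcal V$ we have $\varphi(Sz_s)\le\varphi(z_s)$, and $Sz_s-z_s$ is a positive multiple of $z_s-u$. By convexity, $\mathcal M\langle z_s-u,J(z_s-\cdot)\rangle\le0$. Letting $s\to0$ yields

$$\mathcal M\langle u-Pu,J(\cdot-Pu)\rangle\le0.\tag{3.17}$$

Take $x_n=y_{j,n}$. Since $\limsup_n\operatorname{Lip}\Psi_{j,n}\le1-1/j$, we have

$$\limsup_n\|x_n-\Psi_{j,n}x_n\|\le e^{-j},\qquad\limsup_n\|x_n-S_nx_n\|\le2/j.$$

By (3.16) and (3.17), $\lim_{\mathcal V}\langle u-Pu,J(x_n-Pu)\rangle\le\omega(2/j)$. On the other hand,

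$$\|x_n-Pu\|^2\le\frac1j\langle u-Pu,J(x_n-Pu)\rangle+\Big(1-\frac1j\Big)\|x_n-Pu\|^2+e^{-j}+o(1).$$

As $\mathcal V$ is arbitrary, (3.15) holds with $\varepsilon_j=(\omega(2/j)+je^{-j})^{1/2}$.

By (3.15), each fixed $j$ passes the test defining $j(n)$ for all large $n$. For such $n$ we have $j(n)\ge j$, and hence $\|y_{j(n),n}-y_{j,n}\|\le3\varepsilon_j$. Therefore $\limsup_n\|y_{j(n),n}-Pu\|\le4\varepsilon_j$ for every $j$. $\square$
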